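# The optimal local complexity of the inertial generalized iteratively reweighted ℓ₁ algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kang's generalized iteratively reweighted ℓ₁ algorithm with inertial extrapolation (GIRL1E) leaves a matrix metric and a momentum schedule to the user. We determine how much faster than exact reweighting these choices can make it near a nondegenerate minimizer. Let $1-1/\kappa_i$ be the local contraction factors of exact reweighting, and let $\kappa$ and $\bar\kappa$ be the maximum and the mean of the $\kappa_i$. For every metric and schedule, reducing the worst-case error by a factor $\varepsilon$ takes at least $(2\kappa-1)(1-\varepsilon)/(1+\varepsilon)$ iterations. For each $\varepsilon$, this bound is asymptotically attained as $\bar\kappa/\kappa\to0$. With constant momentum, the optimal linear rate is exactly $(\bar\kappa-1)/(\bar\kappa+1)$, and for $\bar\kappa\ge2$ the optimal complexity is $\Theta(\kappa+\bar\kappa\log(1/\varepsilon))$. With restarted FISTA momentum, the optimal complexity is $\Theta(\kappa)$, and a suitable fixed metric gives superlinear convergence.

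**Keywords:** iteratively reweighted ℓ₁ algorithm; inertial extrapolation; optimal metric; iteration complexity; restart

**Mathematics Subject Classification:** 90C26, 65K10, 15A22

## 1. Introduction

Concave penalties are a standard way to promote sparsity in signal recovery and imaging. Many of the resulting models have the form

$$\min_{x\in\mathbb R^n}F(x):=p(x)+q(x)+h(g(x)).\tag{1.1}$$

Here $p$ is a proper closed convex function, $q$ is smooth and convex, $g:\mathbb R^n\to\mathbb R^m$ has convex components, and $h$ is smooth, concave, and nondecreasing in each coordinate.

The iteratively reweighted ℓ₁ algorithm [1, 2] replaces $h$ by its tangent at $g(x^k)$ and solves the resulting convex problem. We call this method *exact IRL1*. Yu and Pong [3] replaced the exact solve by one extrapolated proximal gradient step, as Wen, Chen, and Pong [4] had done for difference-of-convex (DC) programs. Kang's algorithm GIRL1E [5] takes this step in an arbitrary matrix metric $\bar L$ that dominates a co-coercivity matrix of $\nabla q$. All three methods linearize the concave part at the current iterate, not at the extrapolated point.

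Several kinds of rates are known. The Kurdyka–Łojasiewicz property gives convergence [3, 5] and, under an exponent condition, linear convergence [4, 6], but not sharp constants. A variable-metric version has an $O(1/k^2)$ rate when the concave part is absent [7]. Exact local rates are available for non-inertial majorization and DC iterations [8, 9], and for convex inertial forward–backward methods with scalar steps [10]. If a whole fixed-point map is evaluated at the extrapolated point, inertia can replace its local condition number by the square root [11].

These results do not say how GIRL1E compares with the exact method that it approximates. In [5, Table 2], exact IRL1 takes 62 iterations on average, its linearized version takes 3874, and GIRL1E takes 529. Since [5] allows any sufficiently large metric, we ask: *can a choice of metric and momentum make GIRL1E overtake exact IRL1, and by how much?* To our knowledge, this question has not been studied.

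Near a minimizer, GIRL1E is a discretized damped oscillator. The user selects the mass matrix, while the lagging weights impose a friction matrix. Vibration theory usually treats the different problem of selecting the friction [12], and coalescing eigenvalues are typical of such optimization problems [13]. The closest antecedent of our constructions is the inverse spectral theorem of Veselić [14] for rank-one damping, whose continuous limit is a string with no spectrum. We also borrow an averaging device from the acceleration of Gaussian diffusions [15, 16].

Let $1-1/\kappa_i$, $i=1,\dots,d$, be the local contraction factors of exact IRL1, and let $\kappa$ and $\bar\kappa$ be the maximum and the mean of the $\kappa_i$. For large $\kappa$, exact IRL1 needs about $\kappa\log(1/\varepsilon)$ iterations to reduce the error by a factor $\varepsilon$. Our contributions are the following.

- We prove that every metric and schedule needs at least $(2\kappa-1)\frac{1-\varepsilon}{1+\varepsilon}$ iterations. For each fixed metric, we find the optimal time to halve the error up to an absolute constant (Theorem 3.1).
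- We show that the optimal linear rate with constant momentum is $(\bar\kappa-1)/(\bar\kappa+1)$. Asymptotically, one inertial step can be worth up to $2d$ exact steps, and no more (Theorem 3.2 and Corollary 3.1).
- Our main result gives the optimal complexity with constant momentum. It has order $\kappa+\bar\kappa\log(1/\varepsilon)$, and we find the leading constants in both extreme regimes (Theorem 3.3).
- We show that the restart rule of [5], with any period of at least $15\kappa$, converges superlinearly for a suitable fixed metric (Theorem 3.4).

These bounds hold for each individual problem, not only for the worst problem in a class.

Section 2 gives the assumptions and two matrix lemmas. Section 3 contains the complexity analysis, Section 4 gives examples, and Section 5 concludes. The restart theorem is proved in the Appendix.

## 2. Mathematical preliminaries

For $M\succeq0$, write $\langle u,v\rangle_M=\langle Mu,v\rangle$ and $\|u\|_M^2=\langle u,u\rangle_M$. We use the decreasing function

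$$\psi(t):=\frac{1-t}{1+t},\qquad t\ge0 .$$

Fix a local minimizer $x^*$ of $F$. Put $\omega^*=\nabla h(g(x^*))$ and $\phi_\omega=p+\langle\omega,g\rangle$. Up to a constant, the convex function $q+\phi_{\omega^*}$ majorizes $F$ and touches it at $x^*$. Hence $-\nabla q(x^*)\in\partial\phi_{\omega^*}(x^*)$.

We assume that $x^*$ is *nondegenerate*, meaning that the following conditions hold for some subspace $V$ of dimension $d\ge1$.

- **(A1)** The function $q$ is $C^2$ near $x^*$, and $h$ is $C^2$ and concave near $g(x^*)$. The restrictions of $p$ and $g$ to $x^*+V$ are $C^2$ near $x^*$.
- **(A2)** If $\omega\ge0$, $\xi\in\partial\phi_\omega(x)$, and $(x,\omega,\xi)$ is close enough to $(x^*,\omega^*,-\nabla q(x^*))$, then $x\in x^*+V$.
- **(A3)** The Hessian $H$ of $F|_{x^*+V}$ at $x^*$ is positive definite.

Condition (A2) is an identifiability condition in the sense of [17]. It is automatic when $V=\mathbb R^n$, and for ℓ₁-type models it follows from strict complementarity (Section 4.2).

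Let $P$ and $Q$ be the Hessians of $\phi_{\omega^*}$ and $q$ along $V$ at $x^*$, and let $G$ be the Jacobian of $g$ along $V$. Then

$$R:=-G^\top\nabla^2h(g(x^*))\,G\succeq0,\qquad H=P+Q-R .$$

We choose coordinates on $V$ in which

$$H=I,\qquad R=\operatorname{diag}(\kappa_1-1,\dots,\kappa_d-1),\qquad\kappa_1\ge\dots\ge\kappa_d\ge1,\tag{2.1}$$

and write $\|\cdot\|$ for the Euclidean norm in these coordinates. Set

$$\kappa=\kappa_1,\qquad\bar\kappa=\frac1d\sum_{i=1}^d\kappa_i .$$

We assume $\kappa>1$, that is, $R\ne0$.

The first lemma will supply our metrics. Bases in which a matrix has constant diagonal are used in a similar way in [15, 16].

**Lemma 2.1.** *Let $S\succeq0$ be a real $s\times s$ matrix with trace $s(\lambda-1)$. There is a real matrix $M\succeq0$ such that*

$$\det(w^2I-wS+M)=\Big(w-\frac{\lambda-1}{2}\Big)^{2s}.$$

*It can be chosen with $M\succ0$ if $\lambda>1$, and with $M=0$ if $\lambda=1$.*

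*Proof.* By continuity, some unit vector $u$ satisfies $u^\top Su=\lambda-1$. Induction on $u^\perp$ gives an orthonormal basis in which every diagonal entry of $S$ equals $\lambda-1$. In this basis, write $S=X+X^\top$ with $X$ upper triangular, and put $M=X^\top X$. Then

$$w^2I-wS+M=(wI-X)^\top(wI-X),$$

and every diagonal entry of $X$ equals $(\lambda-1)/2$. If $\lambda=1$, then $S=X=0$. □

The second lemma controls transient behavior. Estimates of this type go back to Pták [18]; see also [19].

**Lemma 2.2.** *Let $T$ be a contraction on an $N$-dimensional complex Hilbert space, with spectral radius at most $\rho=(\lambda-1)/(\lambda+1)$, where $\lambda\geq 1$. For $0<y<1$,*

$$\|T^k\|\le\exp\Big(\frac{2Ny}{1-y^2}-\frac{2ky}{\lambda}\Big).$$

*Proof.* By Schur's theorem, we may take $T$ upper triangular. Let $D_t=\operatorname{diag}(1,t,\dots,t^{N-1})$. Then $\Phi(t)=D_t^{-1}TD_t$ extends to a polynomial in $t$, with $\|\Phi(t)\|\le1$ for $|t|=1$ and $\|\Phi(0)\|\le\rho$.

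Apply the maximum principle and the Schwarz–Pick lemma to $\langle\Phi(t)u,v\rangle$, for unit vectors $u$ and $v$. At $t=\psi(y)$ this gives

$$\|\Phi(t)\|\le\frac{\rho+t}{1+\rho t}=\frac{\lambda-y}{\lambda+y}\le e^{-2y/\lambda}.$$

Finally, $\|T^k\|\le t^{-N}\|\Phi(t)\|^k$ and $\log(1/t)\le2y/(1-y^2)$. □

## 3. Complexity of the algorithm

We first recall the method of [5].

**Algorithm 1** (GIRL1E). Choose $x^0$ and set $x^{-1}=x^0$. For $k=0,1,\dots$, compute

$$\omega^k=\nabla h(g(x^k)),\qquad\bar x^k=x^k+\beta_k(x^k-x^{k-1}),$$

$$x^{k+1}=\arg\min_x\Big\{\phi_{\omega^k}(x)+\langle\nabla q(\bar x^k),x\rangle+\tfrac12\|x-\bar x^k\|_{\bar L}^2\Big\}.$$

A *schedule* is a sequence with $\beta_k\ge0$ and $\sup_k\beta_k<1$. A *metric* is a symmetric matrix $\bar L\succ\nabla^2q(x^*)$.

Every matrix allowed in [5] is a metric in this sense, because a co-coercivity matrix dominates $\nabla^2q(x^*)$. The converse holds when $q$ is quadratic, as it is in both applications in [5]. Indeed, $L=(\bar L+\nabla^2q)/2$ is then a co-coercivity matrix and $\bar L\succ L$.

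Let $M\succ0$ be the restriction of the quadratic form $\bar L-\nabla^2q(x^*)$ to $V$. Every positive definite form on $V$ arises from some metric.

**Lemma 3.1.** *If $x^k$ and $x^{k-1}$ are close to $x^*$, then $x^{k+1}\in x^*+V$. Along $x^*+V$, the point $x^{k+1}$ is a $C^1$ function of $(x^k,\bar x^k)$ near $(x^*,x^*)$, where it takes the value $x^*$. The linearized errors $e^k$ and their differences $v^k=e^k-e^{k-1}$ satisfy*

$$M(v^{k+1}-\beta_kv^k)+Rv^{k+1}+e^{k+1}=0,\qquad v^0=0.\tag{3.1}$$

*Proof.* The optimality condition for the subproblem is

$$\xi:=-\nabla q(\bar x^k)-\bar L(x^{k+1}-\bar x^k)\in\partial\phi_{\omega^k}(x^{k+1}).$$

By the convex sum rule, there are fixed vectors $\zeta_i\in\partial g_i(x^*)$ such that

$$-\nabla q(x^*)+\sum_i(\omega_i^k-\omega_i^*)\zeta_i\in\partial\phi_{\omega^k}(x^*).$$

Monotonicity of $\partial\phi_{\omega^k}$ gives

$$\|x^{k+1}-x^*\|_2=O(\|\bar x^k-x^*\|_2+\|\omega^k-\omega^*\|_2).$$

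Hence (A2) applies to $(x^{k+1},\omega^k,\xi)$.

Along $x^*+V$, the optimality condition is a $C^1$ equation whose derivative in $x^{k+1}$ is $P+Q+M\succ0$. The implicit function theorem gives the linearization

$$Pe^{k+1}-Re^k+Q\bar e^k+(Q+M)(e^{k+1}-\bar e^k)=0,\qquad\bar e^k=e^k+\beta_kv^k .$$

Since $P+Q=I+R$, this is (3.1). □

By (A2) and (A3), $x^*$ is an isolated minimizer of the convex function $q+\phi_{\omega^*}$. The solutions of the exact IRL1 subproblem therefore tend to $x^*$ as $\omega^k\to\omega^*$, and the same calculation gives (3.1) with $M=0$. Thus exact IRL1 multiplies the $i$th error coordinate by $1-1/\kappa_i$. Its rate is $\tau:=1-1/\kappa$.

We measure progress by the Lyapunov function $\bar F(x,y)=F(x)+\frac12\|x-y\|^2_{\bar L}$ of [5]. The local $k$-step contraction factor is

$$r_k:=\limsup_{x^0\to x^*,\ x^0\in x^*+V}\left(\frac{\bar F(x^k,x^{k-1})-F(x^*)}{F(x^0)-F(x^*)}\right)^{1/2}.$$

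For $0<\varepsilon<1$, we consider the least $k$ for which $r_k\le\varepsilon$ can be achieved. We denote it by

- $N_{\bar L}(\varepsilon)$ if the metric is given and the schedule is free;
- $N_{\rm c}(\varepsilon)$ if the metric and a constant momentum $\beta\in[0,1)$ are free;
- $N(\varepsilon)$ if the metric and the schedule are both free.

It is convenient to allow the limiting cases $M\succeq0$ and $\beta_k\in[0,1]$ in (3.1). Define

$$E_k=\|e^k\|^2+\|v^k\|_M^2,\qquad\hat r_k=\max_{\|e^0\|=1}E_k^{1/2},\qquad C=I+2R .$$

Since $I+R+M$ is invertible, $\hat r_k$ is continuous in $(M,\beta_0,\dots,\beta_{k-1})$ on this larger set.

**Lemma 3.2.** *Every solution of (3.1) satisfies*

$$E_k-E_{k+1}=\|v^{k+1}\|_C^2+\|v^{k+1}-\beta_kv^k\|_M^2+(1-\beta_k^2)\|v^k\|_M^2.\tag{3.2}$$

*For every metric and schedule, $\hat r_k\le r_k\le\hat r_{k-1}$ for $k\ge1$.*

*Proof.* Taking the inner product of (3.1) with $2v^{k+1}$ gives (3.2). By Lemma 3.1 and Taylor's formula,

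$$r_k^2=\max_{\|e^0\|=1}\big(E_k+\|v^k\|_Q^2\big).$$

Now use $0\preceq Q\preceq I+R\preceq C$ and (3.2). □

The first dissipation term in (3.2) involves neither the metric nor the momentum. It is the source of the lower bound.

**Theorem 3.1.** *Fix a metric and let $\nu=\lambda_{\max}(M)$, in the coordinates (2.1).*

*(i) For every schedule,*

$$r_k\ge\frac{2\kappa-1-k}{2\kappa-1+k}.$$

*Consequently, $N(\varepsilon)\ge(2\kappa-1)\psi(\varepsilon)$.*

*(ii) We have*

$$(1-\varepsilon)\sqrt\nu\le N_{\bar L}(\varepsilon)\le3+(\kappa+\sqrt\nu)\log(8/\varepsilon^2).$$

*In particular,*

$$\tfrac15(\kappa+\sqrt\nu)\le N_{\bar L}(1/2)\le7(\kappa+\sqrt\nu).$$

*Proof.* (i) Let $e^0$ be the first coordinate vector, and put $a_j=\langle e^j,e^0\rangle$. For $k\ge1$, the Cauchy–Schwarz inequality and (3.2) give

$$\frac{2\kappa-1}{k}(1-a_k)^2\le\sum_{j=1}^k\|v^j\|_C^2\le1-E_k\le1-a_k^2.$$

Hence $(2\kappa-1)(1-a_k)\le k(1+a_k)$. Both claims follow because $a_k\le r_k$.

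(ii) Now let $e^0$ be a unit eigenvector of $M$ for $\nu$, and define $a_j$ as before. Then $\nu(a_j-a_{j-1})^2\le\|v^j\|_M^2\le1$, so $r_k\ge1-k/\sqrt\nu$.

For the upper bound, we adapt the test-point argument for accelerated methods [20]. Put $\gamma=1/(\kappa+\sqrt\nu)$ and $\beta_k\equiv\beta=(1-\gamma)^2$. By (3.1), $e^{k+1}$ minimizes

$$\|x\|^2+\|x-e^k\|_R^2+\|x-\bar e^k\|_M^2 .$$

Compare it with $x=(1-\gamma)e^k$ and use strong convexity. With $u^k=v^k+\gamma e^{k-1}$, this yields

$$U_{k+1}:=\|e^{k+1}\|^2+\|u^{k+1}\|_M^2\le(1-2\gamma+\gamma^2\kappa)\|e^k\|^2+\|\beta v^k+\gamma e^k\|_M^2 .$$

Since $\beta v^k+\gamma e^k=(1-\gamma)u^k+\gamma(\gamma e^k)$, the last term is at most $(1-\gamma)\|u^k\|_M^2+\gamma^3\nu\|e^k\|^2$. As $\gamma\kappa+\gamma^2\nu\le1$, we obtain $U_{k+1}\le(1-\gamma)U_k$.

If $\|e^0\|=1$, then $U_0\le2$. Also, $v^k=u^k-\gamma e^{k-1}$ gives $E_k\le2U_k+2U_{k-1}\le4U_{k-1}$. Thus $r_k^2\le8(1-\gamma)^{k-2}$ for $k\ge2$, which proves the upper bound.

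For $\varepsilon=1/2$, the two lower bounds give $N_{\bar L}\ge\max\{\kappa/3,\sqrt\nu/2\}$, and the last assertion follows. □

**Remark 3.1.** Without inertia, the rate is $1-1/\lambda_{\max}(I+R+M)$, so the time scale is $\kappa+\nu$. Inertia takes the square root of the linearization cost $\nu$ and leaves the reweighting cost $\kappa$ unchanged. For large $\kappa$, no tuning halves the error in fewer than about $\frac23\kappa$ iterations, while exact IRL1 takes about $0.693\kappa$.

The cause is the point at which the weights are evaluated. Evaluating them at $\bar x^k$ replaces $(R,M)$ by $(0,M+R)$ in (3.1), and the proof of (ii) then gives the time scale $O(\sqrt{\kappa+\nu})$. That variant is not covered by the global theory of [5].

We next consider constant momentum. Let $T$ be the map $(e^k,v^k)\mapsto(e^{k+1},v^{k+1})$, let $\rho$ be its spectral radius, and put

$$W(w)=w^2I-w\big(R+(1-\beta)M\big)+\beta M .$$

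**Lemma 3.3.** *Let $M\succ0$ and $\beta\in[0,1]$.*

*(i) The nonzero eigenvalues of $T$ are the numbers $w/(1+w)$, where $w\ne0$ and $\det W(w)=0$. Moreover, $\rho<1$.*

*(ii) For all $k$, $\hat r_k\ge\rho^k/\sqrt2$.*

*Proof.* (i) By (3.1), $1$ is not an eigenvalue. An eigenvector for $z\ne0,1$ has the form $(u,-u/w)$ with $w=z/(1-z)$. For such a vector, (3.1) is equivalent to $W(w)u=0$.

If $W(w)u=0$ and $\|u\|=1$, then $w$ is a root of

$$f(t)=u^*W(t)u=t^2-ct+\beta\|u\|_M^2,\qquad c\ge0 .$$

Hence $\operatorname{Re}w\ge0$. In particular, $w\ne-1$ and $|w/(1+w)|<1$.

(ii) We may assume $\rho>0$. Choose $z$, $w$, and a unit vector $u$ as above, with $|z|=\rho$. We first show that

$$\beta\|u\|_M^2\le|w|^2.\tag{3.3}$$

The left side equals $ww'$, where $w'$ is the other root of $f$. If $w$ is not real, equality holds. If $w$ is real, then $w>0$ and $w'\ge0$. Suppose $w'>w$. The matrix $W(t)$ is not positive definite at $t=w'$, but it is for large $t$. It is therefore singular at some $t\ge w'$. This gives an eigenvalue $t/(1+t)>\rho$, a contradiction.

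Now consider the bilinear form $[(e,v),(\tilde e,\tilde v)]=e^\top\tilde e-\beta v^\top M\tilde v$. If a plus sign denotes the image under $T$, then (3.1) gives

$$[T(e,v),(\tilde e,\tilde v)]=e_+^\top\tilde e_+-e_+^\top\tilde v_+-v_+^\top\tilde e_+-v_+^\top(M+R)\tilde v_+ .$$

The right side is symmetric in the two states, so $T$ is symmetric for this form. Taking $e^0=\bar u$ and using (3.3), we obtain

$$\rho^k=\big|[T^k(\bar u,0),(u,-u/w)]\big|\le\|e^k\|+\|v^k\|_M\le\sqrt{2E_k}.$$

The energies of the real and imaginary parts add, so $E_k\le\hat r_k^2$. □

It follows that $\rho=\lim_kr_k^{1/k}$. This is also the rate of the nonlinear iteration. Indeed, if the derivative of a map at a fixed point has spectral radius $\rho<1$, then nearby orbits converge to that point, and the supremum of their root-convergence factors is $\rho$ [21, 10.1.3–10.1.4].

**Theorem 3.2.** *Over all metrics and all constant $\beta\in[0,1)$,*

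$$\inf\rho=\frac{\bar\kappa-1}{\bar\kappa+1}.$$

*Proof.* The $2d$ roots of $\det W$ have sum

$$\operatorname{tr}R+(1-\beta)\operatorname{tr}M\ge d(\bar\kappa-1).$$

One of them therefore has $|w|\ge(\bar\kappa-1)/2$, and

$$\rho\ge\frac{|w|}{1+|w|}\ge\frac{\bar\kappa-1}{\bar\kappa+1}.$$

Conversely, take $M\succ0$ from Lemma 2.1 with $S=R$. At $\beta=1$, every root equals $(\bar\kappa-1)/2$. The roots depend continuously on $\beta$, so letting $\beta\uparrow1$ completes the proof. □

**Corollary 3.1.** *Every metric and constant momentum satisfy $\rho\ge\tau^{2d}$, and the exponent $2d$ cannot be lowered. If $M$ commutes with $R$, then $\rho\ge(\kappa-1)/(\kappa+1)\ge\tau^2$.*

*Proof.* Since $d(\bar\kappa-1)\ge\kappa-1$, Bernoulli's inequality gives

$$\frac1\rho\le1+\frac{2d}{\kappa-1}\le\Big(1+\frac1{\kappa-1}\Big)^{2d}=\tau^{-2d}.$$

If $\kappa\to\infty$ with $\kappa_2,\dots,\kappa_d$ fixed, then $\log(\inf\rho)/\log\tau\to2d$. In the commuting case, restrict (3.1) to a common eigenvector on which $R$ equals $\kappa-1$, and apply the case $d=1$. □

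The optimal asymptotic rate depends only on $\bar\kappa$, but Theorem 3.1 forces an initial delay of order $\kappa$. For the metric used in Theorem 3.2, Lemma 2.2 bounds this delay only by about $2d\bar\kappa$, which can be much larger than $\kappa$. We therefore average within smaller groups of coordinates.

**Lemma 3.4.** *Let $s\ge1$ be an integer, $0<y<1$, and $\ell>0$. For $\beta=1$, there is $M\succeq0$ such that $\hat r_k<e^{-\ell}$ whenever*

$$k>B:=\frac{2(\kappa+2s\bar\kappa)}{1-y^2}+\frac{\ell}{2y}\Big(\bar\kappa+\frac{2\kappa}{s}\Big).\tag{3.4}$$

*Proof.* Let $b=\max\{1,\lfloor d/s\rfloor\}$, so that $d/b<2s$. Partition $\{1,\dots,d\}$ into residue classes modulo $b$. Let $J$ be one class, and let $\lambda$ be the mean of the $\kappa_i$ over $J$.

For each $i\in J$ other than the first, $\kappa_i$ is at most the mean of the $b$ preceding terms. These groups of preceding terms are disjoint. Hence

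$$|J|\lambda\le\kappa+\frac db\bar\kappa\le\kappa+2s\bar\kappa .$$

If $b=1$, then $\lambda=\bar\kappa$. Otherwise, $|J|\ge s$ and $d/b\le|J|+1$. In both cases,

$$\lambda\le\bar\kappa+2\kappa/s .$$

Let $M$ be block diagonal, with its block on $J$ obtained by applying Lemma 2.1 to the corresponding block of $R$. Both (3.1) and the energy then split over the blocks.

If $\lambda=1$, the energy of the block vanishes after one step. Otherwise, (3.2) shows that the block of $T$ is a contraction in the energy norm, on a space of dimension $2|J|$. Its spectral radius is $(\lambda-1)/(\lambda+1)$ by Lemma 3.3(i). By Lemma 2.2, its $k$th power has norm less than $e^{-\ell}$ when

$$k>\frac{2|J|\lambda}{1-y^2}+\frac{\lambda\ell}{2y}.$$

The right side is at most $B$. □

To match the lower bound at every accuracy, we will use a metric designed for a smaller friction matrix. The next lemma bounds the effect of this mismatch.

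**Lemma 3.5.** *Let $\beta=1$, $M\succeq0$, and $0<\sigma\le1$. Let $\hat r_k'$ be the value of $\hat r_k$ when $R$ is replaced by $\sigma R$. Then*

$$\psi(\hat r_k)\ge\sigma\,\psi(\hat r_k'),\qquad k\ge1 .$$

*Proof.* Run both recursions from the same unit vector, and mark the second solution by tildes. Put

$$\widetilde C=I+2\sigma R,\qquad Z_j=\langle e^j,\tilde e^j\rangle+\langle v^j,\tilde v^j\rangle_M .$$

Take the inner product of the first recursion with $\tilde v^{j+1}$ and of the second with $v^{j+1}$. Adding gives

$$Z_j-Z_{j+1}=\tfrac12\langle v^{j+1},\tilde v^{j+1}\rangle_{C+\widetilde C}+\langle v^{j+1}-v^j,\tilde v^{j+1}-\tilde v^j\rangle_M .$$

The matrices $C$ and $\widetilde C$ are diagonal, and $\sigma C\preceq\widetilde C\preceq C$. Therefore

$$\tfrac12(C_{ii}+\widetilde C_{ii})\le\Gamma\sqrt{C_{ii}\widetilde C_{ii}},\qquad\Gamma=\frac{1+\sigma}{2\sqrt\sigma}\ge1 .$$

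Let $a=E_k^{1/2}$ and $\tilde a=\widetilde E_k^{1/2}$. Both are less than $1$ by (3.2), since the first steps are nonzero. Summing over $j<k$ and using the Cauchy–Schwarz inequality and (3.2), we get

$$1-a\tilde a\le1-Z_k\le\Gamma\sqrt{1-a^2}\sqrt{1-\tilde a^2}.$$

With $a=\tanh\alpha$ and $\tilde a=\tanh\tilde\alpha$, this reads $\cosh(\alpha-\tilde\alpha)\le\cosh(\frac12\log\sigma)$. Hence

$$\psi(a)=e^{-2\alpha}\ge\sigma e^{-2\tilde\alpha}\ge\sigma\psi(\hat r_k').$$

Choose the starting vector so that $a=\hat r_k$. □

We can now state the main result.

**Theorem 3.3.** *Let $\ell=\log(1/\varepsilon)$ and $\eta=\bar\kappa(1+\ell)/\kappa$.*

*(i) For every $0<\varepsilon<1$,*

$$\max\Big\{(2\kappa-1)\frac{1-\varepsilon}{1+\varepsilon},\ \frac{\bar\kappa-1}{2}\big(\ell-\log\sqrt2\big)\Big\}\le N_{\rm c}(\varepsilon)\le16\kappa+3\bar\kappa\ell .$$

*Thus $N_{\rm c}(\varepsilon)=\Theta(\kappa+\bar\kappa\ell)$, with absolute constants, for $\bar\kappa\ge2$ and $\varepsilon\le1/2$.*

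*(ii) As $\eta\to0$, both $N_{\rm c}(\varepsilon)$ and $N(\varepsilon)$ equal*

$$\Big(2\,\frac{1-\varepsilon}{1+\varepsilon}+o(1)\Big)\kappa .$$

*(iii) As $\eta\to\infty$ and $\bar\kappa\to\infty$, we have $N_{\rm c}(\varepsilon)=(\frac12+o(1))\,\bar\kappa\ell$.*

*The $o(1)$ terms are uniform over all problems, dimensions, and accuracies.*

*Proof.* Suppose that $\hat r_k<\varepsilon$ for $\beta=1$ and some $M\succeq0$. By continuity, the same holds for $M+\delta I$ and $\beta=1-\delta$ when $\delta>0$ is small. Lemma 3.2 then gives $N_{\rm c}(\varepsilon)\le k+1$. In particular, Lemma 3.4 gives $N_{\rm c}(\varepsilon)\le B+2$.

(i) The first lower bound is Theorem 3.1(i). The second follows from Lemma 3.3(ii), Theorem 3.2, and

$$\log\frac{\bar\kappa+1}{\bar\kappa-1}\le\frac2{\bar\kappa-1}.$$

For the upper bound, take $s=\lceil\kappa/\bar\kappa\rceil$ and $y=1/2$. Then $B\le\frac{40}3\kappa+3\bar\kappa\ell$.

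(ii) Since $N\le N_{\rm c}$ and $1/\kappa\le\eta$, Theorem 3.1(i) gives the lower bound for both quantities.

For the upper bound, let $\eta$ be small and put

$$\varepsilon'=\eta\varepsilon,\qquad\ell'=\log\frac1{\varepsilon'},\qquad\sigma=\frac{\psi(\varepsilon)}{\psi(\varepsilon')},\qquad\eta'=\frac{\bar\kappa(1+\ell')}{\kappa}.$$

Then $0<\sigma<1$, $\sigma=\psi(\varepsilon)+O(\eta)$, and $\eta'\le\eta(1+\log(1/\eta))\to0$.

Apply Lemma 3.4 to the friction matrix $\sigma R$ and the exponent $\ell'$, with

$$s=\big\lceil(1+\ell')/\sqrt{\eta'}\big\rceil,\qquad y=(\eta')^{1/4}.$$

The numbers $1+\sigma(\kappa_i-1)$ have maximum at most $\min\{\kappa,\sigma\kappa+1\}$ and mean at most $\bar\kappa$. Moreover,

$$s\bar\kappa\le2\sqrt{\eta'}\,\kappa,\qquad(\bar\kappa+2\kappa/s)\ell'\le3\sqrt{\eta'}\,\kappa .$$

The threshold (3.4) is therefore at most

$$\frac{2(\sigma\kappa+1+4\sqrt{\eta'}\,\kappa)}{1-\sqrt{\eta'}}+\frac32(\eta')^{1/4}\kappa=\big(2\psi(\varepsilon)+o(1)\big)\kappa .$$

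Beyond this threshold, $\hat r_k'<\varepsilon'$. Now use the same $M$ with the true friction matrix $R$. Lemma 3.5 gives $\psi(\hat r_k)>\sigma\psi(\varepsilon')=\psi(\varepsilon)$, so $\hat r_k<\varepsilon$.

(iii) Here $\ell\to\infty$, because $\eta\le1+\ell$. The lower bound follows from (i). For the upper bound, take $s=\lceil\sqrt\eta\,\kappa/\bar\kappa\rceil$ and $y=1-\eta^{-1/4}$. Then

$$B\le10\eta^{-1/4}\bar\kappa(1+\ell)+\frac{1+2\eta^{-1/2}}{2y}\,\bar\kappa\ell=\big(\tfrac12+o(1)\big)\bar\kappa\ell .\qquad\square$$

Finally, we show that restarting removes the term $\bar\kappa\log(1/\varepsilon)$. The schedule used in [5] is

$$\beta_k=\theta_k(\theta_{k-1}^{-1}-1),\qquad\theta_{-1}=\theta_0=1,\qquad\theta_{k+1}=\frac{2}{1+\sqrt{1+4/\theta_k^2}}\tag{3.5}$$

for $0\le k<K$, repeated with period $K$.

**Theorem 3.4.** *For the schedule (3.5) with any period $K\ge15\kappa$, there is a metric such that $r_{K+1}=0$. With this metric, every GIRL1E sequence converging to $x^*$ satisfies*

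$$\|x^{(j+1)K}-x^*\|_2=o\big(\|x^{jK}-x^*\|_2\big)\qquad(j\to\infty).$$

*Consequently, for every $0<\varepsilon<1$,*

$$(2\kappa-1)\frac{1-\varepsilon}{1+\varepsilon}\le N(\varepsilon)\le17\kappa .$$

The idea of restarting when an oscillating mode crosses zero appears in the work of O'Donoghue and Candès [22]. The proof, given in the Appendix, chooses the metric so that all modes cross zero at the same iteration.

## 4. Examples

### 4.1. Sparse recovery

The compressive sensing model of [5] has a least-squares loss, $g(x)=(x_i^2)_i$, and a logarithmic function $h$. Conditions (A1) and (A2) hold with $V=\mathbb R^n$. All our results therefore apply at every local minimizer with a positive definite Hessian.

The gains found in Section 3 also occur with scalar metrics. Consider

$$F(x)=\tfrac12\|Ax-c\|_2^2+\sum_{i=1}^d\log(1+|x_i|),\tag{4.1}$$

with $p=0$, $g(x)=|x|$, and $\bar L=I$. Algorithm 1 is then the extrapolated soft-thresholding method of [3].

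**Proposition 4.1.** *For all $R\succ0$ and $M\succ0$, there is an instance of (4.1) with $\|A\|_2<1$ that has a nondegenerate minimizer at which this method has the linearization (3.1).*

*Proof.* Choose an invertible matrix $S$ with

$$S^\top(I+R+M)S=I,\qquad S^\top RS=\operatorname{diag}(\delta_i).$$

Then $0<\delta_i<1$. Put

$$x_i^*=\delta_i^{-1/2}-1,\qquad A=\big(S^\top(I+R)S\big)^{1/2},\qquad c=Ax^*+A^{-1}\omega^*,$$

where $\omega_i^*=1/(1+x_i^*)$. Since $x^*>0$, the function $F$ is smooth near $x^*$, and $\nabla F(x^*)=0$. The Hessian is $S^\top S$, the friction matrix is $S^\top RS$, and the mass matrix is $I-A^2=S^\top MS\succ0$. The coordinates $e=S(x-x^*)$ give (3.1). □

Hence the exponent $2d$ in Corollary 3.1 and the leading constants in Theorem 3.3 are already sharp for the method of [3] on log-penalized least squares.

For a small example with $H=I$, take

$$R=\begin{pmatrix}2&2\\2&2\end{pmatrix},\qquad M=\begin{pmatrix}1&2\\2&5\end{pmatrix}.$$

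Here $\kappa=5$, $\bar\kappa=3$, and $\det(w^2I-wR+M)=(w-1)^4$. Exact IRL1 has rate $4/5$, and with constant momentum no mass matrix commuting with $R$ beats $2/3$. The displayed $M$ gives a rate tending to $1/2$ as $\beta\uparrow1$.

### 4.2. Image deblurring

In both deblurring models of [5], $p$ and $q$ are quadratic, and the $g_i$ are Euclidean norms of disjoint blocks of variables. Let $V$ consist of the vectors that vanish on those blocks where $x^*$ vanishes. Then (A1) holds.

Assume strict complementarity, that is, $\|\nabla_i(p+q)(x^*)\|_2<\omega_i^*$ on each such block. If $x$ is nonzero on that block and $\xi\in\partial\phi_\omega(x)$, then $\|\xi_i-\nabla_ip(x)\|_2=\omega_i$. This is impossible near $(x^*,\omega^*,-\nabla q(x^*))$, so (A2) holds. Under (A3), Theorem 3.1 thus gives the order of the optimal halving time for the block-diagonal metric used in [5].

## 5. Conclusions

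We have determined the optimal local complexity of GIRL1E over its metric and momentum parameters. The lagging weights impose a delay of order $\kappa$ that no admissible choice removes. After this delay, constant momentum can converge at a rate governed by the mean $\bar\kappa$, and restarted momentum can converge superlinearly.

The results are local and count iterations rather than arithmetic operations. The lower bounds apply to every metric used in practice. The optimal metrics depend on $x^*$, so they serve as benchmarks. It remains open how closely one can approach them with metrics that are learned during the run and keep the subproblems cheap.

## References

1. E. J. Candès, M. B. Wakin, S. P. Boyd, Enhancing sparsity by reweighted ℓ₁ minimization, *J. Fourier Anal. Appl.*, **14** (2008), 877–905.
2. P. Ochs, A. Dosovitskiy, T. Brox, T. Pock, On iteratively reweighted algorithms for nonsmooth nonconvex optimization in computer vision, *SIAM J. Imaging Sci.*, **8** (2015), 331–372.
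3. P. Yu, T. K. Pong, Iteratively reweighted ℓ₁ algorithms with extrapolation, *Comput. Optim. Appl.*, **73** (2019), 353–386.
4. B. Wen, X. Chen, T. K. Pong, A proximal difference-of-convex algorithm with extrapolation, *Comput. Optim. Appl.*, **69** (2018), 297–324.
5. M. Kang, An inertial generalized iteratively reweighted ℓ₁ algorithm for nonconvex and nonsmooth optimization, *AIMS Math.*, **11** (2026), 16414–16447.
6. H. Wang, H. Zeng, J. Wang, An extrapolated iteratively reweighted ℓ₁ method with complexity analysis, arXiv:2101.03763.
7. Y. You, Y.-S. Niu, A variable metric and Nesterov extrapolated proximal DCA with backtracking for a composite DC program, arXiv:2205.02667.
8. A. P. Dempster, N. M. Laird, D. B. Rubin, Maximum likelihood from incomplete data via the EM algorithm, *J. Roy. Statist. Soc. Ser. B*, **39** (1977), 1–38.
9. Y.-S. Niu, Continuous-time dynamics of the difference-of-convex algorithm, arXiv:2604.06926.
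10. J. Liang, J. Fadili, G. Peyré, Activity identification and local linear convergence of forward–backward-type methods, *SIAM J. Optim.*, **27** (2017), 408–437.
11. F. Iutzeler, J. M. Hendrickx, A generic online acceleration scheme for optimization algorithms via relaxation and inertia, *Optim. Methods Softw.*, **34** (2019), 383–405.
12. P. Freitas, P. Lancaster, On the optimal value of the spectral abscissa for a system of linear oscillators, *SIAM J. Matrix Anal. Appl.*, **21** (1999), 195–208.
13. J. V. Burke, A. S. Lewis, M. L. Overton, Optimizing matrix stability, *Proc. Amer. Math. Soc.*, **129** (2001), 1635–1642.
14. K. Veselić, On linear vibrational systems with one dimensional damping, *Appl. Anal.*, **29** (1988), 1–18.
15. C.-R. Hwang, S.-Y. Hwang-Ma, S.-J. Sheu, Accelerating Gaussian diffusions, *Ann. Appl. Probab.*, **3** (1993), 897–913.
16. T. Lelièvre, F. Nier, G. A. Pavliotis, Optimal non-reversible linear drift for the convergence to equilibrium of a diffusion, *J. Stat. Phys.*, **152** (2013), 237–274.
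17. D. Drusvyatskiy, A. S. Lewis, Optimality, identifiability, and sensitivity, *Math. Program.*, **147** (2014), 467–498.
18. V. Pták, Spectral radius, norms of iterates, and the critical exponent, *Linear Algebra Appl.*, **1** (1968), 245–260.
19. O. Szehr, D. Reeb, M. M. Wolf, Spectral convergence bounds for classical and quantum Markov processes, *Comm. Math. Phys.*, **333** (2015), 565–595.
20. A. Beck, M. Teboulle, A fast iterative shrinkage-thresholding algorithm for linear inverse problems, *SIAM J. Imaging Sci.*, **2** (2009), 183–202.
21. J. M. Ortega, W. C. Rheinboldt, *Iterative Solution of Nonlinear Equations in Several Variables*, Academic Press, 1970.
22. B. O'Donoghue, E. Candès, Adaptive restart for accelerated gradient schemes, *Found. Comput. Math.*, **15** (2015), 715–732.

## Appendix: Proof of Theorem 3.4

*Proof.* We take $M=\operatorname{diag}(\mu_i)$ and treat each coordinate separately. With $\alpha=\mu_i/(\kappa_i+\mu_i)$, the recursion (3.1) becomes

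$$v_{k+1}=\alpha\beta_kv_k-\frac{1-\alpha}{\kappa_i}e_k,\qquad e_{k+1}=e_k+v_{k+1},\qquad e_0=1,\quad v_0=0.\tag{A.1}$$

We seek $\alpha\in(0,1)$ with $e_K=0$.

By (3.5), $\theta_{k+1}^{-1}\ge\theta_k^{-1}+\frac12$, so $\theta_k\le2/(k+2)$. For $1\le k<K$, it follows that

$$\beta_k=\sqrt{1-\theta_k}-\theta_k\ge1-2\theta_k\ge1-\frac4{k+2}.$$

Also, $\beta_k>0$ for $2\le k<K$, since $\theta_{k-1}<1$. Put $b=1-1/(2\kappa)$ and $k_0=\lfloor8\kappa\rfloor$. Then $\beta_k\ge b$ for $k_0<k<K$.

We first show that $\alpha=b$ gives $e_k\le0$ for some $k\le K$. Suppose instead that $e_0,\dots,e_K$ are all positive. Then $v_0,\dots,v_K$ are nonpositive. Since $1/\kappa_i\ge2(1-b)$, (A.1) gives

$$v_{k+1}\le b^2v_k-2(1-b)^2e_k,\qquad k_0<k<K .$$

In terms of $y_k=b^{-k}e_k>0$, this implies

$$y_{k+1}+y_{k-1}\le\Big(2-\frac{(1-b)^2}{b}\Big)y_k\le\Big(2-\frac1{4\kappa^2}\Big)y_k .$$

Let $D=K-k_0\ge7\kappa$. Multiply by $\sin(\pi(k-k_0)/D)$ and sum over $k_0<k<K$. After summation by parts, the boundary terms on the left are positive. Hence

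$$2-\frac{\pi^2}{D^2}\le2\cos\frac\pi D\le2-\frac1{4\kappa^2}.$$

This gives $D\le2\pi\kappa$, a contradiction.

Let $\alpha_i$ be the largest $\alpha\in[b,1]$ for which $\min_{k\le K}e_k\le0$. At $\alpha=1$ we have $e_k\equiv1$, so $\alpha_i<1$. By continuity, the minimum equals zero at $\alpha_i$.

For this value of $\alpha$, let $j$ be the first index with $e_j=0$. Since $e_1>0$, we have $j\ge2$. If $j<K$, then (A.1) gives

$$e_{j+1}=-\alpha_i\beta_je_{j-1}<0,$$

which is impossible. Thus $e_K=0$.

Choose $\mu_i=\kappa_i\alpha_i/(1-\alpha_i)>0$ for every $i$. Then $e^K=0$ for all $e^0$. Since $\beta_K=0$, we also have $e^{K+1}=v^{K+1}=0$, so $r_{K+1}=0$.

Because $\beta_{jK}=0$, the point $x^{(j+1)K}$ is a function of $x^{jK}$ alone, and this function does not depend on $j$. By Lemma 3.1, it is $C^1$ on $x^*+V$ near $x^*$, and we have just shown that its derivative at $x^*$ vanishes. Every sequence converging to $x^*$ eventually lies in $x^*+V$, again by Lemma 3.1. This proves the superlinear estimate.

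Finally, taking $K=\lceil15\kappa\rceil$ gives $N(\varepsilon)\le K+1\le17\kappa$. The lower bound is Theorem 3.1(i). □
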